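# The Cost of Curvature Regularization: Nearly Linear Time for CURE and the Price of the WeCURE Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CURE model of Dong, Ju, Lu and Shi recovers missing data by adding a biharmonic term to the Dirichlet energy of a graph. Its weighted version, WeCURE, multiplies the terms at labeled points by $\gamma=|P|/|S|$. We ask what these two modifications cost in running time. On a graph with $n$ vertices, $m$ edges and arbitrary polynomially bounded weights, we solve CURE in time $\tilde O(m)$ whenever harmonic measure is shared evenly among the labels, as it is for random labels on geometric graphs. For arbitrary labels the time is $\tilde O(mn^{1/5})$. WeCURE costs a further factor $\sqrt\gamma$, and lowering this exponent would beat the conjugate gradient bound for general sparse linear systems. The key step is to construct, in nearly linear time, a small graph minor that preserves harmonic measure in operator norm.

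## 1. Introduction

Many methods for semi-supervised learning and image inpainting recover a function on a point set $P$ from its values $g$ on a subset $S$. They do so by minimizing an energy on a weighted graph. For the Dirichlet energy [23] and the weighted nonlocal Laplacian [18], the matrix of the resulting system is a principal submatrix of a Laplacian. Such systems can be solved in nearly linear time [20].

Dong, Ju, Lu and Shi [5] improved the recovered function by penalizing curvature as well. Let $(Lu)(x)=\sum_y w(x,y)(u(x)-u(y))$, with symmetric weights $w$. They minimize

$$
E_\gamma(u)=\frac12\sum_{x,y\in P}D_x\,w(x,y)\big(u(x)-u(y)\big)^2+\lambda\sum_{x\in P}D_x\,(Lu)(x)^2,\qquad u|_S=g, \tag{1.1}
$$

where $D_x=\gamma$ on $S$ and $D_x=1$ elsewhere. The choice $\gamma=1$ is CURE, up to renaming $\lambda$, and $\gamma=|P|/|S|$ is WeCURE. They solve the system by conjugate gradients, and they name the poor understanding of numerical methods for it as an obstacle to further applications.

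### 1.1. The Cost of Higher Order Regularization

Without labels, $L+\lambda L^2=L(I+\lambda L)$ is inverted by two Laplacian solves. Labels destroy this factorization, and small departures from Laplacian structure can make a class of systems as hard as general linear equations [13]. This leads to our question: *can CURE be computed as fast as the first order models, and does the WeCURE weight change the answer?*

Start a random walk at each unlabeled point, and let $K_s$ be the expected number of these walks that first meet $S$ at $s$. Let $N$ be the number of labels with an unlabeled neighbor, and define the **imbalance**

$$
\rho=\max\Big\{1,\ \frac Nn\max_{s\in S}K_s\Big\},\qquad n=|P|.
$$

We prove the following bounds, with no assumption on the geometry of the graph.

| Model | Labels | Time |
|---|---|---|
| CURE | $\rho\le\operatorname{polylog}n$ | $\tilde O(m)$ |
| CURE | arbitrary | $\tilde O(mn^{1/5})$ |
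| WeCURE | $\rho\le\operatorname{polylog}n$ | $\tilde O(m\sqrt\gamma)$ |

We also encode general sparse linear systems in WeCURE instances with $\rho\le3$. Under this encoding, $m\sqrt\gamma$ becomes exactly the running time of conjugate gradients. Thus, for evenly spread labels, the curvature term costs only logarithmic factors. The weight costs $\sqrt\gamma$ in the worst case, unless general linear systems can be solved faster.

### 1.2. Other Related Works

Reducing a biharmonic problem to an equation on the boundary goes back to Glowinski and Pironneau [8]. Braess and Peisker [2] studied the squared Dirichlet Laplacian as a preconditioner. On graphs, these ideas combined with Laplacian solvers leave a polynomial number of iterations even when $\rho=O(1)$; see Section 2.2. We are not aware of an earlier nearly linear bound for (1.1) on weighted graphs.

The closest work is that of Li and Schild [14]. They shrink a graph by splitting edges and conditioning on a random spanning tree, and they use the localization theorem of [16] to treat many edges at once; see also [7]. We take this scheme from them. Their guarantee is spectral, however, and spectral approximation does not control harmonic measure. If two labels are linked by a path of very heavy edges, moving a light edge from one label to the other changes the Laplacian by a factor $1+o(1)$, yet it can change a hitting distribution completely. Our new ingredient is Lemma A.1, which weights each edge by a Green potential and yields an operator norm guarantee.

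The recursive preconditioner follows the pattern of [20], and the gradual decrease of a ridge parameter follows [11]. For explicitly given matrices, sampling entries is known to accelerate regression [3, 9]. Here the matrix is dense and can be accessed only through Laplacian solves.

### 1.3. Organization of the Paper

Section 2 describes the linear system and the algorithm. Section 3 bounds $\rho$ for randomly sampled labels. Section 4 states the main theorems, which are proved in the Appendix. Section 5 concludes.

## 2. Fast (We)CURE: Model and General Algorithm

### 2.1. The Linear System

The graph has no isolated vertices, and each component contains a label. The edge weights and $\lambda$ lie in $[n^{-c},n^c]$ for a fixed $c$, and $1\le\gamma\le n$. Time counts exact arithmetic operations, and $\tilde O$ hides powers of $\log n$. All algorithms are randomized and succeed with high probability, meaning probability at least $1-n^{-c'}$ for any prescribed $c'$. To *solve* (1.1) is to compute $\hat u$ with $\|\hat u-u\|_2\le\varepsilon\|g\|_2$, where $u$ is the minimizer and $0<\varepsilon\le1/2$.

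Let $U=P\setminus S$, $A=L_{UU}$ and $B=-L_{US}$. The Euler–Lagrange equation for $u|_U$ has the matrix

$$
M_\gamma=A+\tfrac{\gamma-1}{2}\operatorname{diag}(B\mathbf 1)+\lambda\big(A^2+\gamma BB^T\big).
$$

Since $\operatorname{diag}(B\mathbf1)\preceq A$,

$$
M_1\preceq M_\gamma\preceq\gamma M_1. \tag{2.1}
$$

### 2.2. Reduction to the Labels

Let $H=A^{-1}B$. The entry $H(x,s)$ is the harmonic measure of $s$ seen from $x$, so $K_s=\sum_{x\in U}H(x,s)$ and $\sum_sK_s=|U|$. Jensen's inequality gives

$$
\|Hv\|^2\le\sum_sK_sv_s^2. \tag{2.2}
$$

Define

$$
M_0=A(I+\lambda A),\qquad J=I-(I+\lambda A)^{-1},\qquad Q_r=rI+H^TJH.
$$

Then $0\preceq J\preceq I$ and $\lambda B^TM_0^{-1}B=H^TJH$. By the Woodbury identity,

$$
M_1^{-1}=M_0^{-1}-\lambda M_0^{-1}B\,Q_1^{-1}B^TM_0^{-1}. \tag{2.3}
$$

Every factor except $Q_1^{-1}$ can be applied in time $\tilde O(m)$.

The standard ways to invert $Q_1$ take $|S|$ Laplacian solves by elimination, or about $(\max_s K_s)^{1/2}$ solves by iteration. For $n^{1/3}$ evenly spread labels, both counts are $n^{1/3}$.

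### 2.3. The Algorithm

To approximate $Q_r$ within a constant factor, it is enough to know $H$ up to an error $\sqrt r$ in operator norm. For evenly spread labels, we achieve this accuracy on a graph with $\tilde O(n/r)$ edges. Multiplying $r$ by a constant $b$ shrinks that graph by the factor $b$, and costs only $O(\sqrt b)$ iterations to undo. The recursive costs therefore form a geometric series.

**Algorithm 1: Fast (We)CURE.**

1. Compute an upper bound $K$ for the numbers $K_s$, and use $I/K$ as an approximate inverse of $Q_K$.
2. For $r=K/b,\ K/b^2,\dots$, until $r\lesssim\rho$:
   - sample $\tilde O(N)$ terms from a sparse approximation of $J$;
   - compute a small minor that preserves the rows of $H$ used by these terms;
   - approximate $Q_r^{-1}$ by Chebyshev iteration on this minor, preconditioned by the previous level.
3. Use the last level to precondition $Q_1$, and apply (2.3).
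4. Use the resulting approximation of $M_1^{-1}$ to precondition $M_\gamma$.

## 3. Fast (We)CURE for Randomly Sampled Labels

In [5], labels and observed pixels are sampled at random. One always has $\rho\le|S|$. The next result gives a much better bound in this setting. Let $d_{\max}$ be the largest weighted degree, and let $R_{\max}$ be the largest effective resistance between two vertices.

**Proposition 3.1.** *Let the graph be connected. Label each vertex independently with probability $\beta\ge C_0\log n/n$, where $C_0$ is a large constant. With high probability, $\rho=O(d_{\max}R_{\max}\log n)$.*

*Proof.* Put $T=C_0R_{\max}\log n/\beta$ and $\Gamma=(L+I/T)^{-1}$. The entries of $\Gamma$ are nonnegative, and its rows sum to $T$.

Join every vertex to a ground by an edge of weight $1/T$. Then $\Gamma(y,y)$ is the resistance from $y$ to the ground. Send current $1/n$ from $y$ to each vertex and drain it there. Thomson's principle and the maximum principle give

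$$
\Gamma(x,y)\le\Gamma(y,y)\le R_{\max}+T/n\le\frac{2\beta T}{C_0\log n}.
$$

By Chernoff's inequality, with high probability $|S|\le2\beta n$ and $\phi=\Gamma\mathbf 1_S$ takes all its values in $[\beta T/2,\,2\beta T]$.

On $U$ we have $L\phi=-\phi/T\le-\beta/2$. Let $h=A^{-1}\mathbf1$, extended by zero to $S$. Then $L(\phi+\beta h/2)\le0$ on $U$, so the maximum principle gives $h\le4T$. Hence $K_s=(B^Th)_s\le4Td_{\max}$. The claim follows, since $d_{\max}R_{\max}\ge1$. ∎

For example, take $n$ uniform points in $[0,1]^d$ with $d\ge2$. Use Gaussian weights of bandwidth $t\le1$, truncated at distance $t$, where $\nu=nt^d\ge C\log n$. Partition the domain into cubes of side comparable to $t$, small enough that adjacent cubes are completely joined. With high probability each cube contains $\Theta(\nu)$ points, so $d_{\max}=O(\nu)$.

The grid of cubes has resistances $O(\log n)$. Spreading a grid current evenly over the edges between adjacent cubes gives $R_{\max}=O(1/\nu+\nu^{-2}\log n)$. Therefore $\rho=O(\log n)$.

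## 4. Complexity Analysis

A *minor* will mean a graph obtained by deleting, contracting and reweighting edges, without identifying two labels. If $\pi$ maps each vertex to its image in the minor, we write $\tilde H(x,s)$ for the harmonic measure of $\pi s$ seen from $\pi x$.

**Theorem 4.1 (Sparsification of harmonic measure).** *Let $\emptyset\ne S_1\subset S$. Let $\mu\ge0$ be a measure on $U$, with support $X$, such that*

$$
\sum_x\mu(x)H(x,s)\le1\qquad(s\in S_1).
$$

*Put $k=|X|+|S_1|+\mu(X)$, and assume $k\le n^{O(1)}$. For any $0<\delta\le1$, one can compute in time $\tilde O(m)$ a minor with $\tilde O(k/\delta^2)$ edges such that*

$$
\sum_x\mu(x)\,\big|((\tilde H-H)v)(x)\big|^2\le\delta^2\|v\|^2
$$

*for every $v$ supported on $S_1$.*

**Theorem 4.2 (Running time).** *Problem (1.1) can be solved in time*

$$
\tilde O\Big(m\sqrt\gamma\,\min\{\sqrt\rho,\ n^{1/5}\}\,\log(1/\varepsilon)\Big).
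$$

The last theorem shows what removing either factor would imply. In it, $q\le R$ are positive integers, and the nonzero entries of $C$ have modulus at least $R^{-O(1)}$. Problems are to be solved with error at most $R^{-c}\|y\|$, for any fixed $c$.

**Theorem 4.3 (Reductions).**

*(a) Suppose that, for some $0<\delta\le1/2$, every WeCURE instance with $\rho\le3$ can be solved in time $\tilde O(m\gamma^{1/2-\delta}\log(1/\varepsilon))$. Let $C$ be any $R\times R$ matrix with at most $q$ nonzero entries in each row and column and with singular values in $[q^{-1/2},1]$. Then $Cx=y$ can be solved in time $\tilde O(Rq\cdot q^{1/2-\delta})$.*

*(b) Suppose that every CURE instance can be solved in time $\tilde O(m\log(1/\varepsilon))$. Let $C$ consist of an $R\times R$ block with $O(1)$ nonzero entries in each row and column and singular values in $[q^{-1/2},1]$, followed by $q$ arbitrary rows with entries in $[-1/q,1/q]$. Then $\min_x\|Cx-y\|$ can be solved in time $\tilde O(Rq)$.*

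**Remark 4.4.** These are conditional barriers and not unconditional lower bounds. In (a), conjugate gradients take time $\tilde O(Rq\cdot q^{1/2})$, and we know no faster general method when $q$ is a small power of $R$. For general matrices, this dependence on the condition number is optimal among matrix–vector methods [4]. Part (b) concerns the classical sparse–dense least squares problem [17], for which we know no algorithm with time $\tilde O(Rq)$.

## 5. Conclusion and Future Work

For evenly spread labels, CURE can be computed in nearly linear time on any graph with polynomially bounded weights. The WeCURE weight adds a factor $\sqrt\gamma$, whose exponent cannot be lowered without progress on general linear systems.

We have not determined the optimal exponent for arbitrary labels. Our results also require symmetric weights, as in the formulation of the model in [5], whereas the experiments there use nonsymmetric nearest neighbor weights. Finally, the logarithmic factors are large, and we make no claim about practical speed.

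## References

1. N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, T.-D. Vuong, *Log-concave polynomials IV*, STOC 2021; arXiv:2004.07220.
2. D. Braess, P. Peisker, *On the numerical solution of the biharmonic equation and the role of squaring matrices for preconditioning*, IMA J. Numer. Anal. 6 (1986).
3. Y. Carmon, Y. Jin, A. Sidford, K. Tian, *Coordinate methods for matrix games*, FOCS 2020.
4. M. Dereziński, E. Epperly, R. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.
5. B. Dong, H. Ju, Y. Lu, Z. Shi, *CURE: Curvature regularization for missing data recovery*, arXiv:1901.09548.
6. D. Durfee, R. Kyng, J. Peebles, A. Rao, S. Sachdeva, *Sampling random spanning trees faster than matrix multiplication*, STOC 2017.
7. S. Forster, G. Goranci, Y. Liu, R. Peng, X. Sun, M. Ye, *Minor sparsifiers and the distributed Laplacian paradigm*, FOCS 2021.
8. R. Glowinski, O. Pironneau, *Numerical methods for the first biharmonic equation and for the two-dimensional Stokes problem*, SIAM Rev. 21 (1979).
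9. N. Gupta, A. Sidford, *Exploiting numerical sparsity for efficient learning*, NeurIPS 2018.
10. P. Indyk, *Stable distributions, pseudorandom generators, embeddings, and data stream computation*, J. ACM 53 (2006).
11. M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford, *Single pass spectral sparsification in dynamic streams*, FOCS 2014.
12. R. Kyng, S. Sachdeva, *Approximate Gaussian elimination for Laplacians*, FOCS 2016.
13. R. Kyng, P. Zhang, *Hardness results for structured linear systems*, FOCS 2017.
14. H. Li, A. Schild, *Spectral subspace sparsification*, FOCS 2018; arXiv:1810.03224.
15. R. Lyons, Y. Peres, *Probability on Trees and Networks*, Cambridge, 2016.
16. A. Schild, S. Rao, N. Srivastava, *Localization of electrical flows*, SODA 2018; arXiv:1708.01632.
17. J. Scott, M. Tůma, *Solving mixed sparse-dense linear least-squares problems by preconditioned iterative methods*, SIAM J. Sci. Comput. 39 (2017).
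18. Z. Shi, S. Osher, W. Zhu, *Weighted nonlocal Laplacian on interpolation from sparse data*, J. Sci. Comput. 73 (2017).
19. D. Spielman, N. Srivastava, *Graph sparsification by effective resistances*, SIAM J. Comput. 40 (2011).
20. D. Spielman, S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl. 35 (2014).
21. J. Tropp, *Freedman's inequality for matrix martingales*, Electron. Commun. Probab. 16 (2011).
22. J. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).
23. X. Zhu, Z. Ghahramani, J. Lafferty, *Semi-supervised learning using Gaussian fields and harmonic functions*, ICML 2003.

## Appendix A. Preliminaries and Proofs

### A.1. Preliminaries

For symmetric matrices, $Y\approx_cZ$ means $Y/c\preceq Z\preceq cY$. Logarithms and failure probabilities always refer to the original $n$. We use the following results.

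**(T1) Laplacian solvers** [12, 20]. Let $A$ be a nonsingular principal submatrix of a Laplacian with $m$ edges. In time $\tilde O(m)$ one can construct a symmetric linear operator $\approx_{1+n^{-c}}A^{-1}$ that is applied in time $\tilde O(m)$.

**(T2) Chebyshev iteration** [20]. Let $Q,Z\succ0$, with the spectrum of $ZQ$ in a known interval $[a,\kappa a]$. Then $O(\sqrt\kappa\log(1/\varepsilon))$ products with $Q$ and $Z$ define a symmetric linear operator $\approx_{1+\varepsilon}Q^{-1}$.

**(T3) Schur complements** [6]. Given a Laplacian with $m$ edges and a set of $t$ vertices, one can compute in time $\tilde O(m)$ a Laplacian with $\tilde O(t)$ edges that is $\approx_2$ the Schur complement onto that set.

**(T4) Random forests** [1, 15]. Identify all labels, and choose a spanning tree with probability proportional to the product of its weights. In the original graph this is a forest with one label in each tree. A vertex $x$ lies in the tree of $s$ with probability $H(x,s)$. An edge is present with probability equal to its weight times its effective resistance in the identified graph. Conditioning on presence or absence of an edge amounts to contracting or deleting it. The forest can be sampled in time $\tilde O(m)$ with total variation error $n^{-c}$.

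**(T5) Localization** [16, Theorem 1.5]. Let $\Pi$ be the transfer impedance matrix of a weighted graph, defined below. It is an orthogonal projection, and the matrix $(|\Pi_{ef}|)$ has norm $O(\log^2n)$. Splitting an edge into parallel edges does not change this norm.

**(T6) Sketching** [10, 19]. For a matrix with $n^{O(1)}$ rows, $O(\log n)$ products with random vectors suffice to estimate all Euclidean row norms, or all $\ell^1$ row norms, to any fixed relative accuracy.

**(T7) Concentration** [21, 22]. All dimensions below are $n^{O(1)}$.

- Let $Q=Q_0+\sum_iy_iy_i^T\succ0$ with $Q_0\succeq0$. Keep term $i$ independently with probability $p_i\ge\min\{1,C\log n\cdot y_i^TQ^{-1}y_i\}$, and divide it by $p_i$. With high probability the result is $\approx_2Q$.
- Suppose a rectangular matrix martingale has increments of norm at most $a$, and both predictable quadratic variations have norm at most $V$. With high probability its total change has norm $O(\sqrt{V\log n}+a\log n)$.

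All matrices and inverses that we use have norm $n^{O(1)}$, and all comparison thresholds are at least $n^{-O(1)}$. We may therefore take $c$ so large in (T1) and (T4) that their errors are negligible. We write exact inverses with this understanding.

### A.2. Proof of Theorem 4.1

We may assume $X\ne\emptyset$. The minor is built in rounds. Consider the current minor, with $m'$ edges, after discarding loops and edges between labels. Until the end of this subsection, $H$ denotes its harmonic measure and $G$ its Green function, which vanishes at labels. We maintain two properties:

$$
\text{the weights lie in }[n^{-O(1)},n^{O(1)}],\qquad \sum_x\mu(x)H(\pi x,s)\le2\quad(s\in S_1). \tag{A.1}
$$

We call the sums in (A.1) the *column masses*.

Orient each edge $e$ from $e^+$ to $e^-$, and put

$$
\partial_e\phi=\sqrt{w_e}\,\big(\phi(e^+)-\phi(e^-)\big),\qquad \Pi_{ef}=\sqrt{w_f}\;\partial_e\big(G(\cdot,f^+)-G(\cdot,f^-)\big).
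$$

Thus $\Pi$ is the transfer impedance matrix of the graph with its labels identified. Let $G_x=G(\cdot,\pi x)$, $\psi=\sum_x\mu(x)G_x$ and $\tau=1/\sum_ew_e$. Define

$$
i_e=\big(\sqrt{\mu(x)}\,\partial_eG_x\big)_{x\in X},\qquad j_e=\big(\partial_eH(\cdot,s)\big)_{s\in S_1},\qquad \omega_e=\psi(e^+)+\psi(e^-)+\tau.
$$

Changing the weight of $e$ changes the matrix $(\sqrt{\mu(x)}H(\pi x,s))$ by a multiple of $i_ej_e^T$. The number $\omega_e$ balances these two factors.

#### A.2.1. Two energy inequalities

**Lemma A.1.** *Under (A.1), for some $\Lambda=O(\log n)$,*

$$
\sum_e\omega_e\,j_ej_e^T\preceq3I,\qquad\sum_e\omega_e^{-1}\,i_ei_e^T\preceq\Lambda I.
$$

*Proof.* Let $v$ be supported on $S_1$. Put $\phi=Hv$ and $\chi=H(v^2)-\phi^2$. The function $\chi$ vanishes at labels. Since $\phi$ is harmonic at each unlabeled vertex $z$, we have $(L\chi)(z)=\sum_{e\ni z}(\partial_e\phi)^2$ there. Hence

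$$
\sum_e\big(\psi(e^+)+\psi(e^-)\big)(\partial_e\phi)^2=\sum_z\psi(z)(L\chi)(z)=\sum_x\mu(x)\chi(\pi x)\le2\|v\|^2.
$$

Comparing $\phi$ with the extension of $v$ by zero, the Dirichlet principle gives $\tau\sum_e(\partial_e\phi)^2\le\|v\|^2$. This proves the first inequality.

For the second, let $\eta=\tau/(2\mu(X))$ and $f_x=G_x+\eta$. Then $\omega_e=\sum_x\mu(x)(f_x(e^+)+f_x(e^-))$. By Cauchy–Schwarz, for $\xi\in\mathbb R^X$,

$$
\frac{(\xi\cdot i_e)^2}{\omega_e}\le\sum_x\xi_x^2\,\frac{(\partial_eG_x)^2}{f_x(e^+)+f_x(e^-)}.
$$

For positive $a,b$ one has $(a-b)^2/(a+b)\le\frac12(a-b)(\log a-\log b)$. Moreover, $\log(f_x/\eta)$ vanishes at labels. Therefore

$$
\sum_e\frac{(\partial_eG_x)^2}{f_x(e^+)+f_x(e^-)}\le\frac12\sum_e\partial_eG_x\;\partial_e\log(f_x/\eta)=\frac12\log\Big(1+\frac{G_x(\pi x)}{\eta}\Big).
$$

This is $O(\log n)$, because $G\le n/\min_ew_e$. ∎

#### A.2.2. Choosing the edges

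**Lemma A.2.** *Assume (A.1) and $m'\ge Ck\log^{12}n$. In time $\tilde O(m)$ one can find a set $Z$ of $\Omega(m'/\log^3n)$ edges, a number $\omega_0>0$, and numbers $\ell_e$ with the following properties. Put*

$$
a_e=i_e/\sqrt{\omega_0},\qquad b_e=\sqrt{\omega_0}\,j_e,\qquad c_e=\sum_x\sqrt{\mu(x)}\,a_e(x).
$$

1. *$\sum_{e\in Z}a_ea_e^T\preceq4\Lambda I$ and $\sum_{e\in Z}b_eb_e^T\preceq3I$.*
2. *For $e\in Z$, $\ \|a_e\|^2+\|b_e\|^2+c_e^2\le\sigma$, where $\sigma=O(k\log^2n/m')\le1$.*
3. *For $e\in Z$, $\ |\Pi_{ee}-\ell_e|\le10^{-3}$ and $\sum_{f\in Z\setminus\{e\}}|\Pi_{ef}|\le1/50$.*

*Proof.* One solve gives $\psi$. The numbers $\omega_e$ lie between $\tau$ and $n^{O(1)}\tau$. We can therefore find $\omega_0$ and a set $E_0$ of $\Omega(m'/\log n)$ edges on which $\omega_0\le\omega_e\le4\omega_0$.

Lemma A.1 gives property 1 for $E_0$, and hence for its subsets. It also gives

$$
\sum_{e\in E_0}\big(\|a_e\|^2+\|b_e\|^2+c_e^2\big)\le4\Lambda|X|+3|S_1|+4\Lambda\mu(X)=O(k\log n).
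$$

The matrix with rows $(a_e,b_e,c_e)$ is applied to a vector by two solves. Estimate its row norms by (T6), and let $E_1$ be the half of $E_0$ with the smallest estimates. Property 2 holds on $E_1$. Since $\Pi_{ee}$ is the squared norm of row $e$ of $\Pi$, (T6) also supplies the numbers $\ell_e$.

By (T5), $\sum_{e,f\in E_1}|\Pi_{ef}|\le C_1|E_1|\log^2n$. Form $Z_0$ by keeping each edge of $E_1$ independently with probability $p=1/(1000C_1\log^2n)$. Estimate within a factor $2$ the $\ell^1$ row norms of $\Pi_{Z_0Z_0}-\operatorname{diag}(\ell_e)$. Let $Z$ consist of the edges whose estimate is at most $1/100$. Property 3 follows.

It remains to bound $|Z|$ from below. At least half of the edges $e\in E_1$ satisfy $\sum_{f\in E_1}|\Pi_{ef}|\le2C_1\log^2n$. Given that such an edge lies in $Z_0$, its off-diagonal row sum in $Z_0$ is at most $1/250$ with probability at least $1/2$, by Markov's inequality. In that case its row norm is at most $1/200$, and it is kept.

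Thus $\mathbb E|Z|\ge p|E_1|/4$. Since $|Z|\le|E_1|$, we have $|Z|\ge p|E_1|/8$ with probability at least $p/8$. Repeat the sampling $O(\log^3n)$ times and take the largest set. ∎

#### A.2.3. One round

Split each $e\in Z$ as follows.

- If $\ell_e\le1/2$, replace it by two edges in series, each of weight $2w_e$.
- If $\ell_e>1/2$, replace it by two parallel edges, each of weight $w_e/2$.

This changes neither $G$ nor $H$ at the old vertices. Mark one of the two halves of each edge and sample the forest of (T4). Contract the marked halves that are present, delete the other marked halves, and remove dangling midpoints.

The net effect is to multiply $w_e$ by $1+1/\theta_e$. In the series case $\theta_e\in\{-1,1\}$, so $e$ is deleted or its weight is doubled. In the parallel case $\theta_e\in\{-2,0\}$, so its weight is halved or $e$ is contracted. No two labels are identified, since the forest never joins them. In every case $|\theta_e+\Pi_{ee}|\ge0.499$.

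**Lemma A.3.** *Given all earlier outcomes, each edge of $Z$ disappears with probability at least $0.24$. With high probability, the matrix $(\sqrt{\mu(x)}H(\pi x,s))_{x\in X,\,s\in S_1}$ changes by $O(\sqrt\sigma\log n)$ in operator norm, and each column mass changes by $O(\sqrt\sigma\log n)$.*

*Proof.* Reveal the marked halves in a fixed order. By (T4), the successive harmonic measures are conditional probabilities for a single forest. They therefore form a martingale.

Let $F$ be the set of edges preceding $e$. Use primes for quantities in the graph in which the edges of $F$ have been modified. Put

$$
T_{eF}=\Pi_{eF}\big(\operatorname{diag}(\theta_F)+\Pi_{FF}\big)^{-1},\qquad T_{ef}=0\quad(f\notin F).
$$

The matrix being inverted is strictly diagonally dominant. The Woodbury identity, with contraction taken as the limit of infinite weight, gives

$$
(a_e',b_e',c_e')=(a_e,b_e,c_e)-\sum_{f\in F}T_{ef}\,(a_f,b_f,c_f),\qquad \Pi'_{ee}=\Pi_{ee}-T_{eF}\Pi_{Fe}.
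$$

Let $O$ be the matrix $(|\Pi_{ef}|)_{e,f\in Z}$ with its diagonal set to zero. It is symmetric and has row sums at most $1/50$. A Neumann series shows that, entrywise and for every outcome,

$$
|T|\le\sum_{t\ge1}(O/0.499)^t.
$$

The row and column sums of $|T|$ are consequently at most $1/20$. It follows that $|\Pi'_{ee}-\Pi_{ee}|\le10^{-3}$, and that $I-T$ has norm at most $21/20$ on both $\ell^2$ and $\ell^\infty$. Hence

$$
\|a_e'\|^2+\|b_e'\|^2+c_e'^2\le2\sigma,\qquad\sum_ea_e'a_e'^T\preceq8\Lambda I,\qquad\sum_eb_e'b_e'^T\preceq6I. \tag{A.2}
$$

By the series and parallel laws, the marked half of $e$ is present with conditional probability $(1+\Pi'_{ee})/2$ in the series case and $\Pi'_{ee}/2$ in the parallel case. So $e$ disappears with probability $(1-\Pi'_{ee})/2$ or $\Pi'_{ee}/2$, respectively. Both are at least $0.24$.

When $e$ is revealed, the matrix and the vector of column masses change by

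$$
-\frac{a_e'b_e'^T}{\theta_e+\Pi'_{ee}}\qquad\text{and}\qquad-\frac{c_e'\,b_e'}{\theta_e+\Pi'_{ee}}.
$$

The denominator has modulus at least $1/3$, and the numerators are determined by earlier outcomes. By (A.2), the increments have norm at most $3\sigma$ and the predictable quadratic variations are $O(\sigma\log n)$. Apply (T7) to the matrix and to each column mass. ∎

#### A.2.4. Completion of the proof

Perform rounds while $m'>C'k\delta^{-2}\log^{12}n$. By Lemma A.3 and Azuma's inequality, each round removes at least $|Z|/5$ edges with high probability. There are thus $O(\log^4n)$ rounds, each taking time $\tilde O(m)$.

An edge that is selected and survives has its weight changed by a factor $2$. Each selection removes it with conditional probability at least $0.24$. With high probability, therefore, no edge is selected more than $O(\log n)$ times, and the weights remain polynomially bounded.

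Each round changes the matrix and the column masses by $O(\sqrt{k/m'}\,\log^2n)$. For large $C'$, these changes sum to at most $\delta$. This maintains (A.1) and proves the required estimate. ∎

### A.3. Proof of Theorem 4.2

We return to the original graph. Note that $n\le2m$.

#### A.3.1. The chain of preconditioners

**Lemma A.4.** *Let $S_1\subset S$ and $1\le K\le n$, with $K_s\le K$ for $s\in S_1$. Let $H_1$ consist of the corresponding columns of $H$, and put $Q^1_r=rI+H_1^TJH_1$. If*

$$
r\ge\max\{1,\ (|S_1|K+n)/m\},
$$

*then an operator $\approx_{O(1)}(Q_r^1)^{-1}$ can be constructed and applied in time $\tilde O(m)$.*

*Proof.* Assume $S_1\neq\emptyset$. If $r\ge K$, use $I/r$ and (2.2).

Otherwise, observe that $J$ is the Schur complement onto the first block of

$$
\begin{pmatrix}I&-I\\-I&I+\lambda A\end{pmatrix}.
$$

This matrix is a Laplacian with one ground vertex removed. By (T3) we obtain $\tilde J=\sum_iz_iz_i^T\approx_2J$, with $\tilde O(n)$ terms, where each $z_i$ has at most two nonzero entries. The diagonal entries of $\tilde J$ are at most $2$.

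Put $k_0=|S_1|+n/K$ and $r_j=Kb^{-j}$, where $b$ is a constant chosen below. We construct operators $Z_j\approx_{48}(Q^1_{r_j})^{-1}$ with application time $t_j=\tilde O(k_0b^j)$, stopping at the first $j$ with $r_j\le r$. Throughout, $k_0b^j\le bk_0K/r\le bm$. Start with $Z_0=I/K$, and suppose that $Z_{j-1}$ is available.

*Sampling.* Let $\bar Q=r_jI+H_1^T\tilde JH_1$ and $y_i=H_1^Tz_i$. Write $\bar Q=F^TF$, where $F$ stacks $\sqrt{r_j}\,I$ and the rows $y_i^T$.

Since $Z_{j-1}\approx_{O(b)}\bar Q^{-1}$, the number $\|FZ_{j-1}y_i\|^2$ is within a factor $O(b^2)$ of $y_i^T\bar Q^{-1}y_i$. By (T6), in time $\tilde O(m)$ we obtain upper bounds $\tau_i\ge y_i^T\bar Q^{-1}y_i$ with $\sum_i\tau_i=O(|S_1|)$.

Keep term $i$ independently with probability

$$
p_i=\min\big\{1,\ C\log n\,(\tau_i+\|z_i\|^2/K)\big\},
$$

and let $J'$ be the sum of $z_iz_i^T/p_i$ over the kept terms. Since $\sum_i\|z_i\|^2\le2n$, there are $O(k_0\log n)$ such terms with high probability. By (T7), $r_jI+H_1^TJ'H_1\approx_2\bar Q$.

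For $s\in S_1$, the sum $\sum_xJ'_{xx}H(x,s)$ has mean at most $2K$. Each of its nondeterministic terms, indexed by $i$, is at most $\|z_i\|^2/p_i\le K/(C\log n)$. By Chernoff's inequality the sum is at most $4K$ with high probability. In the same way, $\operatorname{tr}J'\le4n$.

*Sparsifying.* Apply Theorem 4.1 with

$$
\mu(x)=\frac{J'_{xx}}{4K},\qquad\delta^2=\frac{r_j}{8K}.
$$

Here $k=\tilde O(k_0)$, so the minor has $\tilde O(k_0b^j)$ edges. Each $z_i$ has at most two nonzero entries, so $J'\preceq2\operatorname{diag}(J')$. Therefore

$$
\|J'^{1/2}(\tilde H_1-H_1)v\|^2\le r_j\|v\|^2.
$$

It follows that

$$
\tilde Q:=r_jI+\tilde H_1^TJ'\tilde H_1\approx_3r_jI+H_1^TJ'H_1.
$$

Allowing a further factor $2$ for the inexact solves, we get $\tilde Q\approx_{24}Q^1_{r_j}$. A product with $\tilde Q$ uses only $J'$ and the minor, and costs $\tilde O(k_0b^j)$.

*Iterating.* The spectrum of $Z_{j-1}\tilde Q$ lies in $[(1152\,b)^{-1},\,1152]$. By (T2), at most $c_1\sqrt b$ products give $Z_j\approx_2\tilde Q^{-1}$, where $c_1\ge1$ is absolute. Thus $Z_j\approx_{48}(Q_{r_j}^1)^{-1}$, and

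$$
t_j\le c_1\sqrt b\,\big(t_{j-1}+\tilde O(k_0b^j)\big).
$$

Choose $b=4c_1^2$. Then $t_j/b^j\le\frac12t_{j-1}/b^{j-1}+\tilde O(k_0)$, which gives $t_j=\tilde O(k_0b^j)$ uniformly in $j$.

There are $O(\log n)$ levels, each constructed in time $\tilde O(m)$. The last has $r/b\le r_j\le r$ and supplies the required operator. ∎

#### A.3.2. Evenly spread labels

One solve computes all the numbers $K_s$. Let $S_1$ be the set of the $N$ labels with an unlabeled neighbor. The other columns of $H$ vanish.

Lemma A.4 applies with $K=O(1+\max_sK_s)$ and $r=O(\rho)$. Since $Q_1\preceq Q_r\preceq rQ_1$, (T2) then applies $Q_1^{-1}$ to accuracy $n^{-c}$ in time $\tilde O(m\sqrt\rho)$.

#### A.3.3. Arbitrary labels

Partition $S$ into $S_0,S_1,S_2$ according to whether $K_s$ is at most $n^{2/5}$, between $n^{2/5}$ and $n^{4/5}$, or larger than $n^{4/5}$. Constant-factor errors in these thresholds are harmless. Since $\sum_sK_s\le n$,

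$$
|S_1|=O(n^{3/5}),\qquad|S_2|=O(n^{1/5}).
$$

Take $r=Cn^{2/5}$. By (2.2), $\|J^{1/2}Hv\|^2\le r\|v\|^2$ when $v$ is supported on $S_0$. Hence

$$
Q_r\approx_{O(1)}rI_{S_0}\oplus(Q_r)_{S_1\cup S_2}.
$$

Lemma A.4 applies to $S_1$ with $K=O(n^{4/5})$, because $(|S_1|K+n)/m=O(n^{2/5})$. Together with (T2), it solves systems in the $S_1$ block to high accuracy in time $\tilde O(m)$.

Use $|S_2|$ such solves to form the Schur complement on $S_2$, and invert it densely. This takes time $\tilde O(mn^{1/5})$. Block elimination then applies an operator $\approx_{O(1)}Q_r^{-1}$ in time $\tilde O(m)$. A further $\tilde O(\sqrt r)=\tilde O(n^{1/5})$ Chebyshev steps apply $Q_1^{-1}$.

#### A.3.4. Completion of the proof

By (2.3) and the two preceding cases, an operator $\approx_2M_1^{-1}$ can be constructed and applied in time $\tilde O(m\min\{\sqrt\rho,n^{1/5}\})$. By (2.1) and (T2), $O(\sqrt\gamma\log(n/\varepsilon))$ applications solve the system with matrix $M_\gamma$ to the required accuracy. ∎

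### A.4. Proof of Theorem 4.3

#### A.4.1. Encoding a ridge regression

Let $C$ have $R$ columns. Choose $d,d'\ge1$ at least twice the largest $\ell^1$ norm of a column and of a row of $C$, respectively.

For each column $j$, create unlabeled vertices $j^+,j^-$ and a label $o_j$. For each row $i$, create labels $i^+,i^-$. Add the following edges.

- If $C_{ij}>0$, join $j^\pm$ to $i^\pm$. If $C_{ij}<0$, join $j^\pm$ to $i^\mp$. These edges have weight $|C_{ij}|$.
- Join each $j^\pm$ to $o_j$ with weight $d-\sum_i|C_{ij}|$.
- Join $i^+$ to $i^-$ with weight $\frac12\big(d'-\sum_j|C_{ij}|\big)$.
- Attach $q$ unlabeled leaves to each $j^\pm$ by edges of weight $1$.

Set $g(i^\pm)=\pm y_i/d'$, $g(o_j)=0$ and $\lambda=q^2$.

Exchanging $+$ and $-$ preserves the graph and negates $g$, so the unique minimizer is odd. It is also constant on the leaves of each vertex. Write its values as $\pm z_j$ at $j^\pm$ and $\pm(z_j+t_j)$ at their leaves, and put $\zeta=dz-C^Ty/d'$. Direct calculation gives

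$$
(Lu)(i^+)=(y-Cz)_i,\qquad(Lu)(o_j)=0,\qquad(Lu)(j^+)=\zeta_j-qt_j,
$$

and $Lu=t_j$ at each leaf of $j^+$. The edges from the vertices $j^+$ to labels have total Dirichlet energy $\|\zeta\|^2/d$ plus a constant. Therefore

$$
\tfrac12E_\gamma=\lambda\gamma\|Cz-y\|^2+\lambda\|\zeta-qt\|^2+(\lambda+1)q\|t\|^2+\frac{1+\gamma}{2d}\|\zeta\|^2+\text{const}.
$$

Minimizing over $t$ and dividing by $\lambda\gamma$ leaves $\|Cz-y\|^2+\alpha\|\zeta\|^2$, where

$$
\alpha=\frac{\lambda+1}{\gamma(\lambda+1+\lambda q)}+\frac{1+\gamma}{2d\lambda\gamma}.
$$

With $\vartheta=\alpha d^2$, the minimizer is

$$
z=\Big(1+\frac{\alpha d}{d'}\Big)(C^TC+\vartheta I)^{-1}C^Ty,\qquad \vartheta\le\frac{2d^2}{\gamma q}+\frac d{q^2}. \tag{A.3}
$$

Suppose that $\vartheta=O(1/q)$ and $C^TC\succeq I/q$. The iteration

$$
x\leftarrow x+(C^TC+\vartheta I)^{-1}C^T(y-Cx)
$$

multiplies the error from the least squares solution by $\vartheta(C^TC+\vartheta I)^{-1}$. This matrix has norm bounded away from $1$. By (A.3), each step is one instance of (1.1), with $y$ replaced by the current residual. Hence $O(\log R)$ instances, solved to inverse polynomial accuracy, give the required solution.

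#### A.4.2. The two cases

For (a), every row and column has $\ell^1$ norm at most $\sqrt q$, so take $d=d'=2\sqrt q$. Then

$$
n=R(2q+5),\qquad|S|=3R,\qquad m=O(Rq),\qquad\gamma=\frac{n}{|S|}=\frac{2q+5}{3}.
$$

Thus (A.3) gives $\vartheta\le14/q$.

A walk from $j^\pm$ or one of its leaves exits through an edge from $j^\pm$ to a label, with probability equal to the weight of that edge divided by $d$. Hence $K_{i^\pm}\le(q+1)/2$ and $K_{o_j}\le2(q+1)$, so $\rho\le3$. The assumed solver gives total time $\tilde O(Rq\cdot q^{1/2-\delta})$.

For (b), take $\gamma=1$, $d=O(1)$ and $d'=O(R)$. Then $m=O(Rq)$ and $\vartheta=O(1/q)$. The square block ensures $C^TC\succeq I/q$, and the assumed solver gives total time $\tilde O(Rq)$. ∎
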